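# Individual Rates of Approximation by Neural Networks

Claude

*Autonomous unpublished manuscript*

Let $D\subset\mathbf R^d$, $d\ge2$, be a non-empty bounded open set, and let $V$ be the closed symmetric convex hull of the normalized neurons $(vx+b)_+^k$, where $k\ge 0$ is an integer. Denote by $\rho_n(f)_q$ the error of best approximation of $f$ in $L_q(D)$ by linear combinations of $n$ neurons, and put $\alpha=1/2+(2k+1)/(2d)$. It is known that $\rho_n(f)_q=O(n^{-\alpha})$ on $V$ and that the exponent is sharp. We show that for $1\le q<\infty$ no single function attains this order: every $f\in V$ satisfies $\sum_n n^{2\alpha-1}\rho_n(f)_q^2\le C$. For $2\le q<\infty$ this cannot be improved. Given any non-increasing sequence $\varepsilon_n\ge0$ with $\sum_n n^{2\alpha-1}\varepsilon_n^2<\infty$, we write down a radial $f\in V$ such that $\rho_n(f)_q\ge c\,\varepsilon_n$ for all $n$, with no restriction on the coefficients of the networks.

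## 1

Fix integers $d\ge2$ and $k\ge0$. Let $\sigma_k(t)=t^k$ for $t\ge0$ and $\sigma_k(t)=0$ for $t<0$, so that $\sigma_0$ is the step function and $\sigma_1$ is the ReLU. Let $D$ be a non-empty open subset of the ball $|x|\le R$ in $\mathbf R^d$, with Lebesgue measure. The class $V$ consists of the functions

$$f(x)=\int_{S^{d-1}\times[-R,R]}\sigma_k(vx+b)\,d\mu(v,b),\qquad \|\mu\|\le1,\tag{1}$$

where $\|\mu\|$ is the total variation of the signed measure $\mu$. By weak* compactness, $V$ is the closed symmetric convex hull of these neurons in each $L_q(D)$, $1\le q<\infty$. We set

$$\rho_n(f)_q:=\inf\Big\|f-\sum_{i=1}^na_i\sigma_k(v_ix+b_i)\Big\|_{L_q(D)},\qquad \alpha:=\frac12+\frac{2k+1}{2d},$$

with the infimum over all $a_i,b_i\in\mathbf R$ and $v_i\in\mathbf R^d$. If we require $|v_i|=1$, $|b_i|\le M$ and $\sum|a_i|\le M$, we write $\rho_n^M(f)_q$.

For $k=0$ and $q=2$, Makovoz [7] improved Barron's rate $n^{-1/2}$ (see [1]) to $n^{-\alpha}$. Siegel and Xu [16] obtained $n^{-\alpha}$ for all $k$, and proved in every dimension that the exponent is best possible for networks with bounded coefficients. The same rate is now known in the uniform norm [6, 14]. These are statements about the supremum over $V$, where the worst function may change with $n$. At the end of [7], Makovoz asks for lower estimates with unrestricted coefficients, and for one fixed function in $V$ that is poorly approximable.

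We determine how poorly a fixed function can be approximated. For $2\le q<\infty$, a non-increasing sequence $\varepsilon_n\ge0$ is, up to a constant factor, a lower bound for the errors $\rho_n(f)_q$ of some $f\in V$ if and only if

$$\sum_{n=1}^\infty n^{2\alpha-1}\varepsilon_n^2<\infty.\tag{2}$$

Thus the order $n^{-\alpha}$ is never attained, and neither is $n^{-\alpha}(\log n)^{-1/2}$. On the other hand, for each $\beta>1/2$ an explicit function has errors of exact order $n^{-\alpha}(\log n)^{-\beta}$. A classical instance of a gap between a class and each of its members is Popov's theorem, conjectured by Newman, on rational approximation of Lipschitz functions (see [13]).

The upper estimate rests on the following observation. Random approximants with $n$ terms do better than $n^{-\alpha}$ if the measure in (1) occupies a small part of the parameter space. They also do better if it varies only on scales much coarser, or much finer, than $n^{-1/d}$. A martingale inequality shows that a fixed measure cannot escape all three cases at many scales. The lower estimate comes from a test function that annihilates the given $n$ neurons exactly, so that their coefficients do not matter.

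Below, $C$ and $c$ denote positive constants which may change from line to line. Unless stated otherwise, they depend only on $d,k,q,D,R$. In **2** we treat measures with small support, and in **3** measures that vary on coarse or fine scales. In **4** we prove that (2) is necessary. In **5** we construct the functions which show that it is sufficient.

## 2

In this section and the next we use coordinates in which the parameters fill a cube. Fix $2<q<\infty$, and put $r:=q/2$, $r':=r/(r-1)$. Let

$$I:=[0,1)^d,\qquad \Omega:=[-1,1]^{d-1}\times[-d-1,d+1],$$

and normalize Lebesgue measure on $\Omega$ to have total mass 1. For $x=(x',x_d)\in\Omega$ and $p=(p',p_d)\in\mathbf R^d$ define

$$\ell(x,p):=x_d+p'x'+p_d,\qquad \phi_p(x):=\sigma_k(\ell(x,p)),\qquad H_x:=\{p:\ell(x,p)=0\}.$$

For a finite signed measure $\nu$ on $\bar I$, let $f_\nu:=\int\phi_p\,d\nu(p)$. We identify a density with the measure it defines. A *$j$-cube* is a half-open dyadic subcube of $I$ of side $2^{-j}$, and $|U|$ is the volume of $U$. We say that $x$ *cuts* a bounded set $G$ if $H_x$ meets the closed convex hull of $G$. Each $x$ cuts at most $C2^{j(d-1)}$ of the $j$-cubes. Also

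$$\|\phi_p-\phi_{\tilde p}\|_q\le C|p-\tilde p|^{1/q},\qquad p,\tilde p\in\bar I.\tag{3}$$

Let $\mathcal P_k$ be the space of polynomials of degree $\le k$ on $\mathbf R^d$, and let $J:=\dim\mathcal P_k$. If $\nu$ is carried by $G$ and annihilates $\mathcal P_k$, then

$$f_\nu(x)=0\ \text{ unless $x$ cuts $G$},\qquad |f_\nu(x)|\le C\|\nu\|(\operatorname{diam}G)^k.\tag{4}$$

Indeed, if $x$ does not cut $G$, then $p\mapsto\phi_p(x)$ agrees on $G$ with an element of $\mathcal P_k$. If it does, then $|\ell(x,p)|\le C\operatorname{diam}G$ on $G$.

For an integer $m$ we define the normalized error

$$e_m(\nu):=2^{md\alpha}\inf\|f_\nu-f_{\nu'}\|_q,$$

where $\nu'$ consists of at most $2^{md}$ atoms in $\bar I$ and $\|\nu'\|\le\|\nu\|$. For $m<0$ this means $\nu'=0$. If the $\nu_l$ are mutually singular and $\sum_l2^{m_ld}\le2^{md}$, then clearly

$$e_m\Big(\sum_l\nu_l\Big)\le\sum_l2^{(m-m_l)d\alpha}e_{m_l}(\nu_l).\tag{5}$$

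**THEOREM 1.** *Let $2<q<\infty$, and let $\nu$ be carried by a union $U$ of $j$-cubes. Then for every integer $m$,*

$$e_m(\nu)\le C\big(2^{d\max(j-m,0)}|U|\big)^{1/(qd)}\|\nu\|.\tag{6}$$

Taking $U=I$, $j=0$, and using the zero approximant for $m<0$, we have in particular

$$e_m(\nu)\le C\|\nu\|\tag{7}$$

for all $m$ and all $\nu$ on $I$. This is the known rate. What we need is the additional factor depending on $|U|$.

All our random approximants come from the following standard fact.

**LEMMA 1.** *Let $\pi$ be a finite positive measure on a compact metric space, and let $h_1=1,h_2,\dots,h_N$ be continuous real functions. There is a random positive measure $\hat\pi$, consisting of at most $N$ atoms, such that $E\hat\pi=\pi$ and $\int h_i\,d\hat\pi=\int h_i\,d\pi$ for all $i$.*

*Proof.* The positive measures with these $N$ moments form a convex set which is weak* compact and metrizable. If such a measure charges $N+1$ disjoint sets, a linear dependence between the moment vectors of its restrictions allows a perturbation in both directions. Hence the extreme points consist of at most $N$ atoms. By Choquet's theorem, $\pi$ is an average of extreme points. ∎

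We also use the Marcinkiewicz–Zygmund inequality, integrated over $\Omega$: if $\xi_i$ are independent bounded random functions with $E\xi_i(x)=0$, then

$$E\Big\|\sum_i\xi_i\Big\|_q^q\le C\,E\int_\Omega\Big(\sum_i\xi_i^2\Big)^{r}dx.\tag{8}$$

**LEMMA 2.** *There is a constant $C_0$ with the following property. Let $w\ge1$ on $\Omega$ and $\|w\|_{r'}\le2$. Among any $N\ge C_02^{jd}$ points of a union $U$ of $j$-cubes there is a set $G$ of $J+1$ points for which*

$$\operatorname{diam}G\le CN^{-1/d},\qquad \int_{\{x\text{ cuts }G\}}w\,dx\le CN^{-1/d}|U|^{1/(rd)}.$$

*Proof.* Let $\delta(p,\tilde p)$ be the integral of $w$ over those $x$ that cut $\{p,\tilde p\}$. This is a continuous pseudometric on $\mathbf R^d$. For $p\in I$ we have $|p'x'+p_d|\le d$. Integrating first in $x_d$, we therefore get, for all $\tilde p\in\mathbf R^d$,

$$\delta(p,\tilde p)\ge c\int\min\big(1,|(p'-\tilde p')x'+p_d-\tilde p_d|\big)\,dx'\ge c\min(1,|p-\tilde p|).\tag{9}$$

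For almost all $(x^1,\dots,x^d)\in\Omega^d$ the hyperplanes $H_{x^i}$ meet in exactly one point $X(x^1,\dots,x^d)$. Let $\tau$ be the image of the measure $\prod_iw(x^i)\,dx^i$ under $X$. When the first $d-1$ coordinates of all the $x^i$ are fixed, the vector of their last coordinates is a linear function of $X$ with bounded determinant. Thus, for a Borel set $Y$, the set $X^{-1}(Y)$ has measure at most $C|Y|$ in $\Omega^d$. By Hölder's inequality,

$$\tau(Y)\le C|Y|^{1/r}.\tag{10}$$

Next, let $0<s<1$ and $B_p:=\{\tilde p:\delta(p,\tilde p)\le d\cdot s\}$. We claim that

$$\tau(B_p)\ge s^d.\tag{11}$$

Suppose that $0\le i<d$ and that $H_{x^1}\cap\dots\cap H_{x^i}$ contains a point $p^i$ with $\delta(p,p^i)\le is$. For $i=0$ the intersection is $\mathbf R^d$ and $p^0=p$. Choose a line through $p^i$ in this intersection. Almost every $H_x$ meets the line, each point of the line lies on $H_x$ only for a null set of $x$, and $\int w\ge1$. Hence the line contains a segment centered at $p^i$ which is cut by a set of $x$ of $w$-measure exactly $s$. For every $x^{i+1}$ in this set, $H_{x^{i+1}}$ contains a point $p^{i+1}$ of the segment, and $\delta(p^i,p^{i+1})\le s$. After $d$ steps, Fubini's theorem gives (11).

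Now take $s:=AN^{-1/d}|U|^{1/(rd)}$, with $A\ge1$ to be chosen. If $C_0\ge1$ is large in terms of $A$, then $s<1$, and by (9) each $B_p$ lies within Euclidean distance $CAN^{-1/d}\le CA2^{-j}$ of $p$. By (10), the union of the balls $B_p$ around our $N$ points has $\tau$-measure at most $CA^{d/r}|U|^{1/r}$. Here $C$ is independent of $A$. By (11), the sum of their measures is at least $A^d|U|^{1/r}$.

Since $r>1$, we can fix $A$ so large that some point $p^*$ must belong to $J+1$ of the balls. Let $G$ be the set of their centers. Its diameter is at most $CN^{-1/d}$. If $x$ cuts $G$, then it cuts $\{p,p^*\}$ for some $p\in G$, so the integral in the lemma is at most $d(J+1)s$. ∎

*Proof of Theorem 1.* First let $\nu$ be a probability measure consisting of $N\ge C_12^{jd}$ atoms in $U$, where $C_1:=4C_0+8(J+1)$. At least $N/2$ atoms have mass $\le2/N$. From these we select disjoint groups $G_1,\dots,G_L$ of $J+1$ points each, with $L:=\lfloor N/(4J+4)\rfloor$. At every stage at least $N/4$ candidates remain.

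Let $\chi_i$ be the indicator of the set of $x$ that cut $G_i$, and put $F_i:=1+\chi_1+\dots+\chi_i$, $F_0:=1$. We choose $G_i$ by Lemma 2 with

$$w:=1+\big(F_{i-1}/\|F_{i-1}\|_r\big)^{r-1}.$$

Put $s:=N^{-1/d}|U|^{1/(rd)}$. Since $F_{i-1}\ge1$, we have $F_i^r\le F_{i-1}^r+r2^{r-1}F_{i-1}^{r-1}\chi_i$. Consequently

$$\|F_i\|_r^r\le\|F_{i-1}\|_r^r+Cs\|F_{i-1}\|_r^{r-1},$$

and so $\|F_i\|_r\le\|F_{i-1}\|_r+Cs$. From $|U|\ge1/N$ and $d\ge2$ we get $Ns\ge1$. Therefore $\|F_L\|_r\le CNs$.

Apply Lemma 1, with a basis of $\mathcal P_k$, independently to the restrictions of $\nu$ to the sets $G_i$. By (4), the $i$th replacement changes $f_\nu$ by a function $\xi_i$ with $|\xi_i|\le CN^{-1-k/d}\chi_i$. By (8), for some realization the total change has norm at most

$$CN^{-1-k/d}\|F_L\|_r^{1/2}\le CN^{-\alpha}|U|^{1/(qd)}.$$

The new probability measure has at most $N-L\le(1-c)N$ atoms, all in $U$. Given $n\ge C_12^{jd}$, repeat this step until at most $n$ atoms remain. The errors are dominated by a geometric series with sum at most $Cn^{-\alpha}|U|^{1/(qd)}$.

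This bound does not depend on the initial $N$, so by (3) it extends to all probability measures on $U$. Treating the positive and negative parts of $\nu$ separately, we obtain (6) for $m\ge j+m_0$, where $m_0$ is a constant. If $m_0\le m<j+m_0$, we apply this result after covering $U$ by $(m-m_0)$-cubes of total volume at most $2^{d(j-m+m_0)}|U|$. If $m<m_0$, the zero approximant suffices, since a non-empty $U$ has $|U|\ge2^{-jd}$. ∎

The counting of vertices in (11) and the successive reweighting are adapted from Chazelle and Welzl [3]. The removal of atoms in small groups with preservation of moments is used by Matoušek [9] and Siegel [14]. The dependence on $|U|$ comes from combining these ideas with (10).

## 3

We now consider measures that have no structure at the scale $2^{-m}$. In both of the following lemmas we may assume $\|\nu\|=1$. Given $\Lambda\ge1$, we call a cube $Q$ *heavy* if $|\nu|(Q)>\Lambda|Q|$, and *light* otherwise. The heavy $i$-cubes have total volume at most $1/\Lambda$. By Theorem 1, the restriction $\nu^*$ of $\nu$ to their union satisfies

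$$e_{m-1}(\nu^*)\le C\Lambda^{-1/(qd)},\qquad m\ge i.\tag{12}$$

**LEMMA 3.** *If $\nu$ has a density which is constant on each $j$-cube, then $e_m(\nu)\le C2^{-c(m-j)}\|\nu\|$ for $m\ge j$.*

*Proof.* By (7) we may assume that $m-j$ is large. Let $h:=2^{-j}$, let $A$ be a positive integer, and put $B:=\lceil A^{1+1/(2k+2)}\rceil$. Divide each light $j$-cube into $A^{d-1}$ columns $S\times[t,t+h]$, where $S\subset\mathbf R^{d-1}$ is a cube of side $h/A$. On each column the density is a constant of modulus at most $\Lambda$.

By Lemma 1, replace Lebesgue measure on $S$ by a random measure $\hat\pi$ with the same moments up to degree $k+1$. Divide $[t,t+h]$ into $B$ equal intervals, and replace Lebesgue measure on each by a random measure with the same moments up to degree $k$. Call the sum of these $\hat\pi_1$. All choices are independent. The expectation of $\hat\pi\times\hat\pi_1$ is Lebesgue measure on the column, and their difference is

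$$\hat\pi\times(\hat\pi_1-dp_d)+(\hat\pi-dp')\times dp_d.\tag{13}$$

Fix $x$ with $x'\ne0$ and integrate $\phi_p(x)$ against (13). For each $p'$, at most two of the $B$ intervals contribute to the first term. This term is therefore at most $C(h/A)^{d-1}(h/B)^{k+1}$ in modulus. It vanishes unless $x$ cuts the column, and there are at most $C(A/h)^{d-1}$ such columns.

In the second term, integration in $p_d$ gives

$$\frac{\sigma_{k+1}(x_d+p'x'+t+h)-\sigma_{k+1}(x_d+p'x'+t)}{k+1}.$$

Each summand is a polynomial of degree $\le k+1$ on $S$ unless $x$ cuts the corresponding end face of the column. In that case the summand is $O((h/A)^{k+1})$ on $S$. Hence the second term is at most $C(h/A)^{d+k}$ in modulus. Since $x'\neq0$, it is non-zero for at most $CA^{d-2}$ columns in each of the at most $Ch^{1-d}$ cubes that $x$ cuts.

As $2d\alpha=d+2k+1$, the squares of the errors of all the columns add up to at most

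$$C\Lambda^2h^{2d\alpha}\big(A^{1-d}B^{-2k-2}+A^{-d-2k-2}\big)\le C\Lambda^2h^{2d\alpha}A^{-2d\alpha-1}.$$

The number of atoms is at most $Ch^{-d}A^{d+1/(2k+2)}$, and the total variation has not increased. Take the largest $A$ for which this bound does not exceed $2^{(m-1)d}$. By (8),

$$e_{m-1}(\nu-\nu^*)\le C\Lambda A^{\alpha/(2k+2)-1/2}.$$

Since $d\ge2$, we have $\alpha<k+1$, so the exponent is negative. The right-hand side is thus at most $C\Lambda2^{-c_1(m-j)}$ with a constant $c_1>0$. Choose $\Lambda:=2^{c_1(m-j)/2}$ and use (12) and (5). ∎

The nodes in this proof are packed more densely in the bias $p_d$ than in the direction $p'$. Some such irregularity is needed: Liu, Mao and Xu [5] show that with quasi-uniform nodes even a fixed smooth function has an $L_2$ error of order at least $n^{-\alpha}$. That free nodes give higher rates for very smooth functions is known from [15].

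**LEMMA 4.** *If $\nu$ is a signed measure on $I$ with $\nu(Q)=0$ for each $j$-cube $Q$, then $e_m(\nu)\le C2^{-c(j-m)}\|\nu\|$ for $m\le j$.*

*Proof.* Put $h:=2^{-j}$. Coupling the positive and negative parts of $\nu$ in each $j$-cube, we write

$$\nu=\int(\delta_p-\delta_{\tilde p})\,d\pi(p,\tilde p),$$

where $\delta_p$ is the unit mass at $p$, and $\pi\ge0$ has mass $1/2$ and is carried by pairs lying in the same $j$-cube. By (3), $\|f_\nu\|_q\le Ch^{1/q}$. This proves the lemma for $m\le m_1$, where the constant $m_1$ is chosen so that $2^{(m_1-1)d}\ge2J$.

For $m>m_1$, let $i:=m-m_1$ and $t:=2^{-i}$. For a light $i$-cube $Q$, regard the restriction of $\pi$ to $Q\times Q$ as a measure on the compact set

$$\{(p,\tilde p)\in\bar Q\times\bar Q:|p-\tilde p|\le\sqrt d\,h\}.$$

Apply Lemma 1, independently for different $Q$, with the function 1 and the functions $P(p)-P(\tilde p)$, where $P$ runs over the non-constant monomials in $\mathcal P_k$. Integrating $\delta_p-\delta_{\tilde p}$ against the result gives an unbiased replacement for $\nu|_Q$. It has at most $2J$ atoms, the same moments up to degree $k$, and total variation at most $|\nu|(Q)\le\Lambda t^d$.

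By (4), the resulting error $\xi_Q$ vanishes unless $x$ cuts $Q$, and $|\xi_Q|\le C\Lambda t^{d+k}$. For every pair in the above compact set, integration in $x_d$ gives

$$\int_{\{x\text{ cuts }Q\}}|\phi_p-\phi_{\tilde p}|\,dx\le C\sup_{|y|\le Ch}\int_{-Ct}^{Ct}|\sigma_k(z+y)-\sigma_k(z)|\,dz\le Ct^kh.$$

Hence $\|\xi_Q\|_1\le C\Lambda t^{d+k}h$. Summing over $Q$, we find

$$\sum_Q\xi_Q^2\le C\Lambda^2t^{2d\alpha},\qquad \int_\Omega\sum_Q\xi_Q^2\,dx\le C\Lambda^2t^{2d\alpha}\,\frac ht.$$

We have used at most $2^{(m-1)d}$ atoms, so (8) yields $e_{m-1}(\nu-\nu^*)\le C\Lambda(h/t)^{1/q}$. Choose $\Lambda:=(t/h)^{1/(2q)}$ and use (12) and (5). ∎

A function $\Delta$ on $I$ will be called a *$j$-difference* if it is constant on each $(j+1)$-cube and has mean zero on each $j$-cube. We write $\|\Delta\|_\theta:=(\int_I|\Delta|^\theta)^{1/\theta}$, also for $\theta<1$. The admissibility of some $\theta<1$ in the next theorem is what makes the summation over scales possible.

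**THEOREM 2.** *Let $2<q<\infty$. There are $\eta>0$ and $0<\theta_0<1$, depending only on $d,k,q$, such that for every $j$-difference $\Delta$ and every integer $m$,*

$$e_m(\Delta)\le C2^{-\eta|m-j|}\|\Delta\|_\theta,\qquad\theta_0\le\theta\le1.$$

*Proof.* Suppose first that $\Delta$ vanishes outside a union $U$ of $j$-cubes. Lemmas 3 and 4 on the one hand, and Theorem 1 on the other, give

$$e_m(\Delta)\le C2^{-c|m-j|}\|\Delta\|_1,\qquad e_m(\Delta)\le C2^{|m-j|/q}|U|^{1/(qd)}\|\Delta\|_1.$$

Taking a geometric mean with a small weight on the second bound, we obtain, for some $\eta>0$,

$$e_m(\Delta)\le C2^{-\eta|m-j|}|U|^\eta\|\Delta\|_1.\tag{14}$$

For later use we take $\eta$ not larger than $1/(qd)$ or the constants $c$ of Lemmas 3 and 4. Fix $\theta_0<1$ with $\theta_0(1+\eta)>1$.

Now let $\|\Delta\|_\theta=1$. Let $U_0$ be the union of the $j$-cubes on which $\max|\Delta|\le1$. For $l\ge1$, let $U_l$ be the union of those on which $2^{l-1}<\max|\Delta|\le2^l$. The maximum is attained on at least a fraction $2^{-d}$ of each cube, so $|U_l|\le C2^{-l\theta}$. The restriction of $\Delta$ to $U_l$ is again a $j$-difference, with $L_1$ norm at most $2^l|U_l|$.

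Put $m_l:=m-1-\lceil\log_2(l+1)\rceil$. Then $\sum_l2^{m_ld}\le2^{md}$, and by (5) and (14),

$$e_m(\Delta)\le C2^{-\eta|m-j|}\sum_{l\ge0}(l+1)^{d\alpha+\eta}\,2^{l(1-\theta_0(1+\eta))}.$$

The series converges. ∎

**COROLLARY 1.** *Let $\nu=\sum_j\Delta_j$ be a finite sum in which $\Delta_j$ is a $j$-difference, and let $q,\theta$ be as in Theorem 2. For each $m\ge0$ there is a measure $\nu'$ consisting of at most $C2^{md}$ atoms, with $\|\nu'\|\le\sum_j\|\Delta_j\|_1$, for which*

$$\|f_\nu-f_{\nu'}\|_q\le C2^{-md\alpha}\sum_j2^{-\eta|m-j|/2}\|\Delta_j\|_\theta.\tag{15}$$

*Proof.* Apply Theorem 2 to $\Delta_j$ with $m-\lceil\log_2(1+|m-j|)\rceil$ in place of $m$. This uses at most $2^{md}(1+|m-j|)^{-d}$ atoms, and the error is at most

$$C2^{-md\alpha}(1+|m-j|)^{d\alpha+\eta}2^{-\eta|m-j|}\|\Delta_j\|_\theta.$$

Now sum over $j$. ∎

## 4

We return to the class $V$.

**THEOREM 3.** *Let $d\ge2$, $k\ge0$ and $1\le q<\infty$. There are $C$ and $M$, depending only on $d,k,q,R$, such that for every $f\in V$,*

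$$\sum_{n=1}^\infty n^{2\alpha-1}\rho_n^M(f)_q^2\le C.\tag{16}$$

*In particular, $\rho_n(f)_q\le\rho_n^M(f)_q=o(n^{-\alpha})$.*

The last assertion follows from (16) because the errors are non-increasing. For $k=0$, (16) reads $\sum n^{1/d}\rho_n^M(f)_q^2\le C$. In this case the approximants may use any bounded measurable sigmoidal function $s$ instead of $\sigma_0$, provided that only the restriction $\sum|a_i|\le M$ is kept. As in [7], this follows from the bounded convergence $s(At)\to\sigma_0(t)$, $t\ne0$, as $A\to\infty$.

The theorem fails for $d=1$. There $\alpha=k+1$, and $x^{k+1}$ has errors of exact order $n^{-k-1}$ on $(0,1)$.

For a measure $\mu$ on $I$, let $u_j$ be the function equal to $\mu(Q)/|Q|$ on each $j$-cube $Q$. Then $\Delta_j:=u_{j+1}-u_j$ is a $j$-difference. The following lemma is a consequence of Burkholder's weak type inequality for the martingale square function [2]. We include a direct proof.

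**LEMMA 5.** *If $\mu$ is a probability measure and $0<\theta<1$, then $\sum_{j\ge0}\|\Delta_j\|_\theta^2\le C(d,\theta)$.*

*Proof.* We have $0\le u_{j+1}\le2^du_j$. With some $c=c(d,\theta)>0$,

$$t^\theta\le1+\theta(t-1)-c(t-1)^2,\qquad0\le t\le2^d.$$

On the set $\{u_j>0\}$, put $t=u_{j+1}/u_j$, multiply by $u_j^\theta$, and integrate. The linear term disappears, and we obtain

$$c\int u_j^{\theta-2}\Delta_j^2\le\int u_j^\theta-\int u_{j+1}^\theta.$$

By Hölder's inequality,

$$\int|\Delta_j|^\theta\le\Big(\int u_j^{\theta-2}\Delta_j^2\Big)^{\theta/2}\Big(\int u_j^\theta\Big)^{1-\theta/2}.$$

Since $\int u_j^\theta\le1$, it follows that $c\|\Delta_j\|_\theta^2\le\int u_j^\theta-\int u_{j+1}^\theta$, and the sum telescopes. ∎

*Proof of Theorem 3.* We may assume $q>2$ and, after a dilation, $R=1$. Divide $S^{d-1}$ into $2d$ regions according to the position and sign of a coordinate of largest modulus. After a signed permutation of coordinates, a given region lies in $\{v_d\ge\max_i|v_i|\}$, where $v_d\ge d^{-1/2}$. There we set

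$$p':=\Big(\frac12+\frac{v_i}{2d\,v_d}\Big)_{i<d},\qquad p_d:=\frac12+\frac b{2d\,v_d},\qquad \tilde x:=\Big(x',\ \frac{x_d}{2d}-\frac{1+x_1+\dots+x_{d-1}}2\Big).\tag{17}$$

Then $p\in I$, $\tilde x\in\Omega$ for $x\in D$, and $\sigma_k(vx+b)=(2d\,v_d)^k\phi_p(\tilde x)$. Conversely, each $\phi_p(\tilde x)$ with $p\in\bar I$ is a bounded multiple of a neuron with $|v|=1$ and $|b|\le d$. We split the measure in (1) by region and by sign, into $4d$ parts. It is thus enough to approximate $f_\mu$ in $L_q(\Omega)$, where $\mu$ is a probability measure on $I$.

Fix $\theta\in[\theta_0,1)$ so close to 1 that

$$(2d+1)(1-\theta)<\eta\theta/2,\tag{18}$$

and set

$$\beta_m:=2^{-\eta m}+\sum_{j\ge0}2^{-\eta|m-j|/2}\|\Delta_j\|_\theta,\qquad m\ge1.$$

By Lemma 5 and Young's inequality, $\sum_m\beta_m^2\le C$. We shall find a measure $\mu_m$, consisting of at most $C2^{md}$ atoms, such that

$$\|f_\mu-f_{\mu_m}\|_q\le C2^{-md\alpha}\beta_m,\qquad\|\mu_m\|\le C.\tag{19}$$

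Since the errors are bounded and non-increasing in $n$, this implies (16).

Let $K$ be the least positive integer with $2^{-\eta K}\le\beta_m$. Then $K\le m$ and $\beta_m\le C2^{-\eta K}$. Let $\chi$ be the indicator of the set $\{u_{m-K}\le2^K\}$. The complement of this set is a union of $(m-K)$-cubes of total volume at most $2^{-K}$. We decompose

$$\mu=(1-\chi)\mu+\chi u_{m-K}+\chi(\mu-u_{m+K})+\sum_{j=m-K}^{m+K-1}\chi\Delta_j.$$

Each of the first three terms has total variation at most 2. By Theorem 1, Lemma 3 and Lemma 4, respectively, each of them has $e_m\le C2^{-\eta K}\le C\beta_m$. To the last sum we apply Corollary 1, noting that $\chi\Delta_j$ is a $j$-difference. This gives the first inequality in (19).

For the second, observe that in the last sum

$$|\chi\Delta_j|\le2^{(2d+1)K},\qquad \|\Delta_j\|_\theta\le2^{\eta K/2}\beta_m\le C2^{-\eta K/2}.$$

Therefore, by (18),

$$\sum_{j=m-K}^{m+K-1}\|\chi\Delta_j\|_1\le CK\,2^{(2d+1)(1-\theta)K}\,2^{-\eta\theta K/2}\le C.\qquad∎$$

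## 5

We now show that (16) is best possible for $q\ge2$. We assume that $D$ contains the open unit ball. In general $D$ contains a ball with some center $x_0$ and radius $t$, and one replaces the function $f$ below by $f((x-x_0)/t)$. The hyperplanes of the neurons that represent this function meet the closure of that ball, so the condition $|b|\le R$ in (1) is respected.

Let $T_N(\cos\varphi)=\cos N\varphi$ be the Chebyshev polynomials, and let $dv$ be the uniform probability measure on $S^{d-1}$. For a non-negative sequence $\lambda=(\lambda_m)_{m\ge1}\in l_2$, put $W(t):=0$ for $|t|>1$ and

$$W(t):=(1-t^2)^{k+2}\sum_{m=1}^\infty\lambda_m2^{-m(k+1)}T_{2^m}(t),\quad|t|\le1;\qquad f(x):=\int_{S^{d-1}}W(vx)\,dv.\tag{20}$$

**THEOREM 4.** *Let $d\ge2$, $k\ge0$ and $2\le q<\infty$, and let $D$ contain the open unit ball. The function (20) belongs to $C\|\lambda\|_{l_2}V$. There is a $\gamma>0$, independent of $\lambda$, such that*

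$$\rho_n(f)_q\ge\gamma\lambda_m2^{-md\alpha}\qquad\text{whenever }1\le n\le\gamma2^{md}.\tag{21}$$

*If, moreover, $\lambda_m>0$ and $\lambda_{m+1}/\lambda_m\to1$, then, with constants depending also on $\lambda$,*

$$\rho_n(f)_q\asymp\lambda_mn^{-\alpha},\qquad2^{md}\le n<2^{(m+1)d},\quad m\ge1.\tag{22}$$

For the whole class, a lower estimate with unrestricted coefficients and a logarithmic loss follows from the Sobolev embedding and the lower bound in [8]. Goebbels [4] obtains individual counterexamples in smoothness classes, along subsequences of $n$, from a uniform boundedness principle. Our proof follows Oskolkov's idea [11] of reducing ridge approximation of a radial function to a quadrature problem. Radial obstructions for networks also appear in [17], and the orthogonal expansion we use is a weighted form of the one in [12]. Here the quadrature problem involves the biases as well as the directions, which accounts for the power $2^{md}$ in (21).

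Let $\omega$ be the probability measure on the unit ball with density proportional to $(1-|x|^2)^{d/2}$. For $|v|=1$, its image $\omega_1$ under $x\mapsto vx$ has density proportional to $(1-t^2)^{d-1/2}$. Let $P_l$ be the Gegenbauer polynomial $C_l^d$ normalized in $L_2(\omega_1)$, and write $\hat g(l):=\int gP_l\,d\omega_1$.

**LEMMA 6.** *Let $l\ge2$ be even, and let $F$ be an even complex polynomial of degree $\le l/2$ on $S^{d-1}$. There is a polynomial $\psi$ such that*

$$\int\psi(x)g(vx)\,d\omega=F(v)\hat g(l)\qquad\text{for all }g\in L_2(\omega_1),\ |v|=1,$$

*and $\|\psi\|_{L_2(\omega)}^2\le Cl^{d-1}\int|F|^2dv$. The polynomials obtained for different $l$ are orthogonal in $L_2(\omega)$.*

*Proof.* The measure $\omega$ is the projection to $\mathbf R^d$ of the uniform measure on $S^{2d+1}$, whose zonal harmonics are given by the $C_l^d$. By the Funk–Hecke formula,

$$\int P_l(ux)g(vx)\,d\omega=\frac{C_l^d(uv)}{C_l^d(1)}\,\hat g(l),\qquad|u|=|v|=1.\tag{23}$$

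Let $Z_i(uv)$ be the reproducing kernel of the spherical harmonics of degree $i$ on $S^{d-1}$, and let $(a)_i$ denote the rising factorial. Gegenbauer's connection formula ([10, §18.18], taken as a limit if $d=2$) states that

$$C_l^d=\sum_{0\le i\le l/2}\frac{(d/2+1)_i\,(d)_{l-i}}{i!\,(d/2)_{l-i}}\,Z_{l-2i}.$$

For $l/4\le i\le l/2$ the coefficient is of order $l^d$, while $C_l^d(1)\asymp l^{2d-1}$. Hence the operator with kernel $C_l^d(uv)/C_l^d(1)$ has eigenvalues $\ge cl^{1-d}$ on the even polynomials of degree $\le l/2$. Let $\tilde F$ be the preimage of $F$ in this space, and put

$$\psi(x):=\int_{S^{d-1}}\tilde F(u)P_l(ux)\,du.$$

Then (23) gives the required identity, the orthogonality, and $\|\psi\|_{L_2(\omega)}^2=\int F\,\overline{\tilde F}\,dv\le Cl^{d-1}\int|F|^2dv$. ∎

**LEMMA 7.** *Let $L:=5d+2k+1$. There are positive numbers $\kappa_l\asymp l^L$, $l>L$, with the following property. If $g(t)=\sigma_k(t-\cos\vartheta)$, $0\le\vartheta\le\pi$, then*

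$$\kappa_l\,\hat g(l)=A_+(l)e^{il\vartheta}+A_-(l)e^{-il\vartheta},\qquad l>L,$$

*where $A_\pm$ are polynomials of degree $<L$ whose coefficients depend on $\vartheta$.*

*Proof.* The derivative $T_{l+d}^{(d)}$ equals $2^{d-1}(d-1)!\,(l+d)\,C_l^d$, and its norm in $L_2(\omega_1)$ is of order $l^d$. Therefore

$$\hat g(l)=y_l\int_0^\vartheta(\cos\varphi-\cos\vartheta)^k\sin^{2d}\varphi\;T_{l+d}^{(d)}(\cos\varphi)\,d\varphi,$$

where $y_l\asymp l^{-d}$ does not depend on $\vartheta$. The functions $G_s(\varphi):=\sin^{2s}\varphi\;T_{l+d}^{(s)}(\cos\varphi)$ satisfy

$$G_0=\cos(l+d)\varphi,\qquad G_{s+1}=2s\cos\varphi\;G_s-\sin\varphi\;G_s'.$$

It follows by induction that the integrand has the form $\sum_{|j|\le2d+k}B_j(l)\cos(l+j)\varphi$, where the $B_j$ are polynomials of degree $\le d$ with coefficients depending on $\vartheta$. Its integral is

$$\sum_{|j|\le2d+k}B_j(l)\,\frac{\sin(l+j)\vartheta}{l+j}.$$

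Take $\kappa_l:=y_l^{-1}\prod_{|j|\le2d+k}(l+j)$. ∎

*Proof of Theorem 4.* Write $W=\sum_m\lambda_mW_m$, where $W_m(\cos\varphi)=\sin^{2k+4}\varphi\;h_m(\varphi)$ and $h_m(\varphi):=2^{-m(k+1)}\cos2^m\varphi$. By induction on $i$,

$$W_m^{(i)}(\cos\varphi)=\sin^{2(k+2-i)}\varphi\,\sum_{s\le i}Q_{i,s}(\varphi)h_m^{(s)}(\varphi),\qquad i\le k+2,\quad 0<\varphi<\pi,\tag{24}$$

with trigonometric polynomials $Q_{i,s}$ independent of $m$. Thus $W_m\in C^{k+1}(\mathbf R)$. By (24) and the orthogonality of the functions $h_m^{(s)}$ for different $m$, the series $\sum\lambda_mW_m^{(k+1)}$ converges in $L_1[-1,1]$, and its sum $W^{(k+1)}$ has norm at most $C\|\lambda\|_{l_2}$. Taylor's formula gives

$$f(x)=\frac1{k!}\int_{S^{d-1}}\int_{-1}^1\sigma_k(vx-t)\,W^{(k+1)}(t)\,dt\,dv,\tag{25}$$

so that $f\in C\|\lambda\|_{l_2}V$.

We turn to (21). Since $\omega$ has a bounded density and $q\ge2$, it is enough to estimate the error in $L_2(\omega)$. Put $N:=2^m$. If $\gamma$ is small, the condition $1\le n\le\gamma N^d$ forces $N$ to be large. On the open unit ball, a network $g$ with $n$ terms is a linear combination of ridge polynomials of degree $\le k$ and of at most $n$ functions $\sigma_k(v_sx-\cos\vartheta_s)$ with $|v_s|=1$.

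Let $w(t):=(1-t^2)^{k+2}T_N(t)$. By parity and the orthogonality properties of $P_l$ and $T_N$, we have $\hat w(l)=0$ unless $l$ is even and $|l-N|\le2(k+2+d)$. Also $c\le\|w\|_{L_2(\omega_1)}\le1$. Hence one of these boundedly many indices, say $l_0$, satisfies $|\hat w(l_0)|\ge c$. Put $K:=N/16$ and $l_j:=l_0+2j$ for $|j|<K$. All the $l_j$ lie in $[3N/4,5N/4]$, where the other terms of the series (20) have zero coefficients. Thus

$$\hat W(l_j)=\lambda_mN^{-k-1}\hat w(l_j).\tag{26}$$

Equip $S^{d-1}\times(\mathbf R/2\pi\mathbf Z)$ with the uniform probability measure. Let $\mathcal E$ be the span of the functions $Y(v)e^{ijz}$, where $Y$ is an even polynomial of degree $\le K$ and $0\le j<K$. Then $\dim\mathcal E\asymp N^d$. By rotation invariance, the squared moduli of the elements of any orthonormal basis of $\mathcal E$ add up to the constant $\dim\mathcal E$.

Let $\mathcal E_0$ consist of those $h\in\mathcal E$ for which each $h(v_s,\cdot)$ has zeros of order at least $L$ at $z=\pm2\vartheta_s$. Its codimension is at most $2Ln$. Summing over an orthonormal basis of $\mathcal E_0$, define

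$$G(v,z):=\frac1{\dim\mathcal E}\sum_h|h(v,z)|^2=\sum_{|j|<K}F_j(v)e^{ijz}.$$

Then $0\le G\le1$ and $\int(1-G)\le CnN^{-d}$. Consequently

$$\sum_j\int|F_j|^2dv\le1,\qquad\Big|\int F_j\,dv-\delta_{j,0}\Big|\le CnN^{-d}.\tag{27}$$

The $F_j$ are even polynomials of degree at most $2K\le l_j/2$. Let $\psi_j$ correspond to $l_j$ and $F_j$ by Lemma 6, and put

$$\psi:=\sum_{|j|<K}\frac{\kappa_{l_j}}{\kappa_{l_0}}\,\psi_j.$$

The ratios $\kappa_{l_j}/\kappa_{l_0}$ are bounded, so $\|\psi\|_{L_2(\omega)}^2\le CN^{d-1}$.

The function $\psi$ annihilates ridge polynomials of degree $\le k$, because all $l_j>k$. By Lemmas 6 and 7,

$$\kappa_{l_0}\int\psi(x)\,\sigma_k(v_sx-\cos\vartheta_s)\,d\omega=\sum_\pm e^{\pm il_0\vartheta_s}\sum_jA_\pm(l_0+2j)F_j(v_s)e^{\pm2ij\vartheta_s}.$$

The right-hand side is a linear combination of derivatives of $G(v_s,\cdot)$ of orders $<L$ at $\pm2\vartheta_s$, and these all vanish. Hence $\int\psi g\,d\omega=0$. On the other hand, by (26) and (27),

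$$\int\psi f\,d\omega=\sum_j\frac{\kappa_{l_j}}{\kappa_{l_0}}\hat W(l_j)\int F_j\,dv=\lambda_mN^{-k-1}\big(\hat w(l_0)+O(nN^{-d})\big),$$

since only boundedly many $\hat w(l_j)$ are non-zero. For small $\gamma$, the Cauchy–Schwarz inequality now gives

$$\|f-g\|_{L_2(\omega)}\ge c\lambda_mN^{-k-1-(d-1)/2}=c\lambda_mN^{-d\alpha}.$$

This proves (21).

It remains to prove (22). Fix $m_0\ge1$ with $\gamma2^{m_0d}\ge2^d$. The lower bound is (21) with $m+m_0$ in place of $m$, since $\lambda_{m+m_0}\asymp\lambda_m$.

For the upper bound, dilate to $R=1$, split (25) into the $2d$ regions of **4**, and pass to the coordinates (17). Each part becomes $f_u$, with $u=\sum_l\lambda_lu^{(l)}\in L_1(I)$ and

$$u^{(l)}(p)=a(p')\,W_l^{(k+1)}\big(b(p')(p_d-\tfrac12)\big).$$

Here $a$ is smooth on a fixed closed cube and zero outside it, and $b$ is smooth and bounded away from zero. By (24), $|W_l^{(i)}|\le C2^{l(i-k-1)}$ almost everywhere for $i\le k+2$.

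Integration in $p_d$ shows that the mean of $u^{(l)}$ over a $j$-cube is at most $C2^{j-l}$ in modulus. Also, $|u^{(l)}|\le C$, and $u^{(l)}$ has Lipschitz constant at most $C2^l$ on each $j$-cube, except for cubes of total volume at most $C2^{-j}$. The first fact for $j\le l$, and the second for $j>l$, show that the differences of $u$ satisfy

$$\|\Delta_j\|_1\le C\sum_l2^{-|j-l|}\lambda_l.$$

Apply Lemma 3 to the constant $u_0$, and (15) with $\theta=1$ to $u_i-u_0=\sum_{j<i}\Delta_j$. By (3), $f_{u_i}\to f_u$ as $i\to\infty$. We conclude that for $n\ge C2^{md}$,

$$\rho_n(f)_q\le C2^{-md\alpha}\Big(2^{-\eta m}\|\lambda\|_{l_2}+\sum_l2^{-\eta|m-l|/2}\lambda_l\Big).$$

Since $\lambda_{l+1}/\lambda_l\to1$, the expression in parentheses is $O(\lambda_m)$. A bounded shift of $m$ completes the proof of (22). ∎

**COROLLARY 2.** *Let $d\ge2$, $k\ge0$ and $2\le q<\infty$, and let $D$ be any non-empty bounded open set.*

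(a) *For a non-increasing sequence $\varepsilon_n\ge0$, there exist $f\in V$ and $c>0$ with $\rho_n(f)_q\ge c\,\varepsilon_n$ for all $n$ if and only if (2) holds.*

(b) *There exists $f\in V$ with $\rho_n(f)_q\asymp n^{-\alpha}(\log n)^{-\beta}$, $n\ge2$, if and only if $\beta>1/2$.*

(c) $\sup_{f\in V}\rho_n(f)_q\asymp n^{-\alpha}$.

*In* (a) *and* (b) *the constants may depend on the sequence and on $\beta$, respectively.*

*Proof.* Necessity in (a) and (b), and the upper bound in (c), follow from Theorem 3.

If (2) holds, put $\lambda_{m+m_0}:=2^{md\alpha}\varepsilon_{2^{md}}$ for $m\ge0$, and let the remaining $\lambda_m$ be zero. By monotonicity and (2), $\lambda\in l_2$. For $2^{md}\le n<2^{(m+1)d}$, (21) gives $\rho_n(f)_q\ge c\,\varepsilon_{2^{md}}\ge c\,\varepsilon_n$. A positive multiple of $f$ lies in $V$.

For (b), take $\lambda_m=m^{-\beta}$ in (22). For (c), take a sequence with one entry equal to 1 and all others zero. ∎

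For the step function, this answers the two questions of [7] recalled in **1**. For example, when $k=0$ and $\lambda_m=1/m$, the function (20) has $L_2$ errors of exact order $n^{-1/2-1/(2d)}/\log n$, with unrestricted coefficients.

Several cases are not covered. Our lower estimates concern the activations $\sigma_k$ only, and not general sigmoidal functions. We do not prove that (2) is sufficient for $q<2$, and we do not know whether an individual $f\in V$ can attain the order $n^{-\alpha}$ in the uniform norm. Finally, (16) allows the sum of the moduli of the coefficients to exceed $\|\mu\|$ by a fixed factor. We do not know whether it remains true under the exact restriction $\sum|a_i|\le1$.

## References

1. A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, *IEEE Trans. Inform. Theory* **39** (1993), 930–945.
2. D. L. Burkholder, Martingale transforms, *Ann. Math. Statist.* **37** (1966), 1494–1504.
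3. B. Chazelle and E. Welzl, Quasi-optimal range searching in spaces of finite VC-dimension, *Discrete Comput. Geom.* **4** (1989), 467–489.
4. S. Goebbels, On sharpness of error bounds for multivariate neural network approximation, arXiv:2004.02203.
5. Y. Liu, T. Mao, and J. Xu, Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains, arXiv:2611.13952.
6. L. Ma, J. W. Siegel, and J. Xu, Uniform approximation rates and metric entropy of shallow neural networks, *Res. Math. Sci.* **9** (2022), Paper 46.
7. Y. Makovoz, Random approximants and neural networks, *J. Approx. Theory* **85** (1996), 98–109.
8. T. Mao, J. W. Siegel, and J. Xu, Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform, arXiv:2408.10996.
9. J. Matoušek, Improved upper bounds for approximation by zonotopes, *Acta Math.* **177** (1996), 55–73.
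10. F. W. J. Olver *et al.* (Eds.), "NIST Handbook of Mathematical Functions," Cambridge Univ. Press, Cambridge, 2010.
11. K. I. Oskolkov, Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas, *Proc. Steklov Inst. Math.* **219** (1997), 265–280.
12. P. P. Petrushev, Approximation by ridge functions and neural networks, *SIAM J. Math. Anal.* **30** (1998), 155–189.
13. P. P. Petrushev and V. A. Popov, "Rational Approximation of Real Functions," Cambridge Univ. Press, Cambridge, 1987.
14. J. W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, *Constr. Approx.* (2025); arXiv:2307.15285.
15. J. W. Siegel and J. Xu, High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions, *Appl. Comput. Harmon. Anal.* **58** (2022), 1–26.
16. J. W. Siegel and J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, *Found. Comput. Math.* **24** (2024), 481–537.
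17. Y. Wang, Sharp approximation rates for shallow ReLU neural networks on critical Besov classes, arXiv:2609.06418.
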